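# Online Ad Procurement in Smoothly Trending Worlds: Minimax Regret and the Price of Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser with long-term constraints must decide how much to spend today before seeing tomorrow's market. We study this problem in the lever model of Liang, Lu and Zhou: concave outcomes, one-point bandit feedback, a safe action, constraints in expectation, and regret against the best sequence of decisions. Mean outcomes drift along unknown curves from a known class. The class may be any convex, symmetric, shift-stable family of uniformly smooth curves that contains a nonzero constant and an increasing curve.

We show that one number $r^*$, which measures how well such curves can be extrapolated from noisy data, governs the minimax regret: it is $T(r^*)^{1+o(1)}$ as $r^*\to0$. The upper bound holds on every compact convex lever set, and the lower bound on cubes of dimension at least three. On such cubes, up to logarithmic factors, the minimax regret is $T^{3/4}$ for linear trends and $T^{2k/(2k+1)}$ for polynomial trends of degree $k\ge2$. For these trends we also find the tight dependence on known levels of corruption and temporal dependence. For Denjoy–Carleman classes, sublinear regret is possible exactly when the class is quasi-analytic. Finally, no algorithm with $\sqrt T$-type regret in stationary markets is optimal under quadratic trends.

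## 1. Introduction

On an autobidding platform, an advertiser sets a few levers, such as a campaign budget or a target cost per action, and sees only the resulting conversions and spend. Liang, Lu and Zhou [14] model this as bandit concave optimization with long-term constraints. They name three sources of non-stationarity: seasonality, system corruptions and market trends. The first two receive their own input models. A market that changes steadily over the whole horizon fits only their adversarial model, where the stated regret bound is linear in the horizon $T$. Trends raise three difficulties.

**Today's best decision depends on the future.** Without constraints, it is enough to track the market. With a shared budget, the value of saving depends on opportunities that have not yet appeared.

**Forecasts must be paid for.** The lever settings that will be best later may be poor now. Under bandit feedback, the only way to see how they are changing is to use them while they are still poor.

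**The future contains many optimization problems.** Each future period has its own unknown concave functions and its own optimizer. Solving these problems one at a time takes too many experiments.

We therefore ask: *Under which trends can an advertiser learn her own spending plan, and what is the smallest regret she can achieve?* Our contributions are as follows.

**1. A model of trending worlds and a measure of their difficulty (Section 2).** The mean outcome of each lever setting follows an unknown curve from a known class $W$ of smooth curves. Corruption of total size $\delta$ and noise with memory $\kappa$ are allowed, with $\delta$ and $\kappa$ known. We define a critical rate $r^*$ through a deterministic extrapolation problem for functions of one variable.

**2. A forecasting and planning algorithm (Section 3).** The algorithm estimates the value of future resources by multilevel sampling. It hedges its early allocations, which are made while forecasts are still poor.

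**3. Matching bounds (Section 4).** Theorem 4.1 shows that the minimax regret is $T(r^*)^{1+o(1)}$ as $r^*\to0$. Its lower bound uses three box-constrained levers and one constraint. Table 1 lists the rates for polynomial trends. For trends that are bounded and analytic in a strip, the regret is $T\exp(-(1+o(1))\sqrt{\gamma\log T})$ with an explicit $\gamma$. For classes given by bounds on all derivatives, the boundary of learnability is the Denjoy–Carleman condition.

| Trend | Independent noise | $\delta$-corrupted | Noise with memory $\kappa$ |
|---|---|---|---|
| Linear | $T^{3/4}$ | $T^{3/4}+\sqrt{\delta T}$ | $T^{3/4}+\kappa^{2/7}T^{5/7}$ |
| Degree $k\ge2$ | $T^{\frac{2k}{2k+1}}$ | $T^{\frac{2k}{2k+1}}+\delta^{\frac1{k+1}}T^{\frac k{k+1}}$ | $\kappa^{\frac1{2k+1}}T^{\frac{2k}{2k+1}}$ |

*Table 1. Minimax regret up to logarithmic factors, in the setting of Theorem 4.1(ii).*

Section 5 shows that the aim of one algorithm that is optimal in every world cannot extend to quadratic trends.

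### 1.1. Related works

**Long-term constraints in changing markets.** The many-worlds viewpoint comes from Balseiro, Lu and Mirrokni [3], and [14] brings it to bandit lever decisions. Arbitrary inputs force linear regret through a spend-or-save dilemma [10], on which our lower bound builds. Liu, Jiang and Li [15] bound regret using a global variation measure, which is of order $T$ under a trend of constant size. Other works assume a spending plan [20] or an advance sample from each period [2].

The closest result we know is due to Lyu and Cheung [16]. They use predictions of an observed scalar demand volume, with linear growth as an example, while mean outcomes per unit of demand stay fixed. In our model the outcome functions themselves drift and are seen only at the chosen point. Shen [19] lists trending data as an open problem in online allocation. Without long-term constraints, bounded variation or smoothness in time already permits sublinear dynamic regret [4, 11].

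**Tools.** Our forecast weights come from the duality behind optimal recovery [6]; see [5] for stable extrapolation of analytic functions. Our value estimator adapts multilevel Monte Carlo [7]. Cutting-plane methods that use inexact function values are known [17, 1, 13]. We include a short proof of the version we need.

**Notation.** We write $[T]=\{1,\dots,T\}$, use $(t,t']$ for intervals of periods, and let $\|\phi\|_U$ be the supremum of $|\phi|$ on $U$. The constants $c,C$ and those in $O(\cdot)$ depend only on $W$ and an integer $j$ fixed in Section 3. The notation $\tilde O(\cdot)$ also hides a polynomial in $d$, $K$, $1/\beta$ and $\log(2/r)$, where $r$ is the algorithm's target rate.

## 2. Autobidding with bandit feedback in trending worlds

### 2.1. Lever decisions with long-term constraints

In period $t\in[T]$ the advertiser picks $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$. She then observes the conversion $f_t(x_t)$ and the constraint balance $g_t(x_t)\in\mathbb R^K$. The inputs $(f_t,g_t)$ are random and do not react to her decisions. As in [14], the benchmark is

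$$\mathrm{OPT}=\max_{x_1,\dots,x_T\in\mathcal X}\ \sum_t\mathbb E f_t(x_t)\quad\text{s.t.}\quad\sum_t\mathbb E g_t(x_t)\ge0 .$$

**Assumption 2.1.** The functions $f_t:\mathcal X\to[0,1]$ and $g_{i,t}:\mathcal X\to[-1,1]$ are continuous and concave. There are a known $\beta\in(0,1]$ and a known safe action $x_\beta$ with $g_{i,t}(x_\beta)\ge\beta$ for all $i,t$.

### 2.2. Trending input models

**Definition 2.1 (Trend class).** A trend class is a set $W$ of smooth functions on $[0,\infty)$, independent of $T$, with the following properties.

- (W1) $W$ is convex and symmetric. Each $M_n:=\sup_{\phi\in W}\|\phi^{(n)}\|_{[0,1]}$ is finite, and $M_0\le1$.
- (W2) $W$ contains the constant $1$ and a function with strictly positive derivative on $[0,1]$.
- (W3) There is $C_W$ such that $\phi(u+\cdot)\in C_WW$ for all $\phi\in W$ and $u\in[0,1]$.

An example is the class $W_k$ of polynomials of degree at most $k\ge1$ that are bounded by $1$ on $[0,1]$.

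**Definition 2.2 (World).** Let $0\le\delta\le T$ and $\kappa\in[T]$. An instance belongs to the world $(W,\delta,\kappa)$ if there are deterministic functions $(F_t,G_t)$ satisfying Assumption 2.1, and numbers $\delta_t$ with $\sum_t\delta_t\le\delta$, such that for every $x\in\mathcal X$:

1. Each coordinate of $t\mapsto(F_t,G_t)(x)$ equals $\phi(t/T)$ for some $\phi\in W$. The curve may depend on $x$ and on the coordinate.
2. Almost surely, $\big\|\mathbb E[(f_t,g_t)(x)\mid\text{inputs of periods}\le t-\kappa]-(F_t,G_t)(x)\big\|_\infty\le\delta_t$.

Independent noise around a trend corresponds to $\delta=0$ and $\kappa=1$. With constant curves, the definition covers stochastic, corrupted and ergodic inputs of the kind studied in [14].

### 2.3. Minimax regret and the critical rate

The advertiser knows $T,W,\delta,\kappa$. An algorithm is *admissible* if $\mathbb E\sum_tg_t(x_t)\ge0$ on every instance of the world. Its regret is $\mathrm{OPT}-\mathbb E\sum_tf_t(x_t)$. Let $\mathcal R_T^*$ be the infimum of the worst-case regret over admissible algorithms.

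Define

$$\omega(a,\sigma)=\sup\{\|\phi\|_{[0,1]}:\phi\in W,\ \|\phi\|_{[0,a]}\le\sigma\},\qquad \sigma_r(a)=\frac1{\sqrt{rT}}+\frac{\delta}{aT}+\sqrt{\frac{\kappa}{aT}} .$$

The modulus $\omega$ is the size of the largest trend that can stay below $\sigma$ during the first $a$ fraction of the horizon. The quantity $\sigma_r(a)$ is the precision that $rT$ experiments provide in that window.

**Definition 2.3 (Critical rate).** A number $r\in(0,1]$ is *sufficient* if

$$\omega\big(a,\sigma_r(a)\big)\le(r/a)^2\qquad\text{for all }a\in[r,\sqrt r].\tag{1}$$

The critical rate $r^*$ is the infimum of the sufficient numbers. Note that $r=1$ is always sufficient.

To interpret (1), suppose future resources are uncertain by $\omega T$. This is enough to fund an opportunity of size $\sqrt\omega$ per period that fades over $\sqrt\omega\,T$ periods. Misjudging that opportunity for $aT$ periods costs $a\sqrt\omega\,T$. Condition (1) says that this cost is at most $rT$.

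## 3. A forecasting and planning framework

Fix an integer $j\ge2$. Put $\eta=0$ if $M_{j+1}=0$, and $\eta=1/(j+1)$ otherwise. For a target rate $r$, let $R=\lceil rT\rceil$ and $h=r^\eta$. Then

$$h\ge r^{1/3},\qquad M_{j+1}h^{j+1}\le M_{j+1}\,r.\tag{2}$$

Thus over $hT$ periods every curve is within $O(r)$ of a polynomial of degree $j$. The algorithm has four components.

**1. Allowances to decouple intervals.** Let $B=3/\beta$ and $\Lambda=\{\lambda\in\mathbb R_{\ge0}^K:\|\lambda\|_1\le B\}$. For an interval $I$, a plan $x=(x_t)_{t\in I}$ and an allowance $c\in\mathbb R^K$, define the score

$$S_I(x;c)=\sum_{t\in I}F_t(x_t)+\min_{\lambda\in\Lambda}\lambda^\top\Big(c+\sum_{t\in I}G_t(x_t)\Big).$$

Let $D_t(\lambda)=\max_{x\in\mathcal X}\{F_t(x)+\lambda^\top G_t(x)\}$ and $D_I=\sum_{t\in I}D_t$. By the minimax theorem, the best score is

$$V_I(c)=\min_{\lambda\in\Lambda}\{D_I(\lambda)+\lambda^\top c\},$$

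which is concave in $c$. For disjoint, possibly empty, intervals $I,J$,

$$S_{I\cup J}(x;c+c')\ge S_I(x;c)+S_J(x;c'),\qquad V_{I\cup J}(c)=\max_{\|c'\|_\infty\le|I|}\{V_I(c')+V_J(c-c')\}.\tag{3}$$

The first relation holds because a minimum of sums is at least the sum of the minima. It gives "$\ge$" in the second. For "$\le$", take an optimal plan on $I\cup J$ and set $c'=-\sum_{t\in I}G_t(x_t)$.

**2. Batches of experiments to forecast outcomes.** A *request* $(x,s)$ asks for $(F_s,G_s)(x)$ at a future period $s$. A *batch* answers $m$ requests $(x_i,s_i)$ during a window $(u,u+2b]$ with $b\ge R$. Request $i$ has weights $w_{i,t}$ on the window, supplied by Lemma 4.6, which for some $A$ satisfy

$$\textstyle\sum_t|w_{i,t}|\le A,\qquad|w_{i,t}|\le A/b.\tag{4}$$

Independently in each period of the window, the advertiser serves request $i$ with probability $R|w_{i,t}|/(mA)$ by playing $x_i$. These probabilities sum to at most $R/b\le1$. If no request is served, she follows her current plan. The answer to request $i$ is

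$$\frac{mA}{R}\sum_{t:\ i\text{ served at }t}\operatorname{sign}(w_{i,t})\,(f_t,g_t)(x_i).\tag{5}$$

In expectation, a batch overrides the plan in at most $R$ periods.

**3. Multilevel sampling to value the future.** Lemma 4.7 provides a routine MAXIMIZE that optimizes a concave function from a few inexact values. We use it to estimate $D_I(\lambda)/|I|$ to accuracy about $\varepsilon$ by solving many future periods coarsely and a few precisely.

Let $2^q\in[\varepsilon^{-2},2\varepsilon^{-2})$. Draw periods $s_i$ independently and uniformly from $I$, for $i\in P_0=[2^q]$. At level $l=0,\dots,q$, run MAXIMIZE on $F_{s_i}+\lambda^\top G_{s_i}$ for all $i\in P_l$ in parallel, with one batch per round of queries. This gives estimates $\hat D_i^l$ of $D_{s_i}(\lambda)$. If $l<q$, then draw a uniformly random half $P_{l+1}$ of $P_l$. The output is

$$\operatorname*{avg}_{i\in P_0}\hat D_i^0+\sum_{l=1}^q\operatorname*{avg}_{i\in P_l}\big(\hat D_i^l-\hat D_i^{l-1}\big).\tag{6}$$

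The routine SPLIT$(I,J,c)$ runs MAXIMIZE over $c'$ in (3). It evaluates each $V$ by running MAXIMIZE over $\lambda$ with the sign reversed, and evaluates $D_I(\lambda)$ and $D_J(\lambda)$ by (6).

**4. Hedging early allocations.** Early forecasts are too coarse to determine the allowance of a short epoch. The algorithm computes the allowance of a longer interval and commits only the epoch's proportional share.

The algorithm uses an integer $N=\tilde O(1)$ that bounds the number of batches, and a reserve $Z=\tilde O(rT/h)$. Both are fixed in Appendix A.6. Call $r$ *small* if $r<c_0$ (the constant of Lemma 4.5), $rT>j$ and $16N\sqrt r\le1$.

> **Algorithm 1.** Input: a sufficient $r$.
>
> 1. If $r$ is not small or $Z>\beta T/2$, play $x_\beta$ throughout.
> 2. Otherwise set $t=8NR$ and $c=-Z\mathbf 1$, and plan $x_\beta$ for the first $t$ periods.
> 3. While $t<T$, let $L^\circ=\min\{t,\lceil hT\rceil\}$ and $L=\min\{L^\circ,T-t\}$. Plan the epoch $I=(t,t+L]$ during the periods $(t-L^\circ/2,t]$, as follows.
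>    - **(a) Set the epoch's allowance.** Let $L'=\lceil rT^2/t\rceil$ if $t<\sqrt r\,T$, and $L'=L$ otherwise. Compute $c'=$ SPLIT$\big((t,t+L'],(t+L',T],c\big)$. Use long-range weights, $b=\lfloor\min\{t,\sqrt r\,T\}/(8N)\rfloor$ and $\varepsilon=\max\{r,(rT/t)^2\}$. Give $I$ the allowance $(L/L')c'$ and subtract it from $c$.
>    - **(b) Divide the allowance.** Halve $I$ repeatedly until all pieces have at most $R$ periods, dividing each allowance between the halves by SPLIT. Use short-range weights, $b=\lfloor L^\circ/(8N)\rfloor$ and $\varepsilon=r$. Calls at the same depth share their batches.
>    - **(c) Choose levers.** For each piece $J$, with first period $s$ and allowance $c_J$, run MAXIMIZE on $x\mapsto|J|F_s(x)+\min_{\lambda\in\Lambda}\lambda^\top(c_J+|J|G_s(x))$. The pieces share batches as in (b). Plan the resulting action throughout $J$.
>    - **(d)** Set $t\leftarrow t+L$.

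## 4. Performance analysis

**Theorem 4.1 (Minimax regret in trending worlds).** Let $W$ be a trend class, fix $j$ and $\eta$ as above, and suppose Assumption 2.1 holds.

1. (i) For every sufficient $r$, Algorithm 1 is admissible and has regret $\tilde O(r^{1-\eta}T)$ in the world $(W,\delta,\kappa)$.
2. (ii) Let $\mathcal X=[0,1]^d$ with $d\ge3$, $K\ge1$ and $\beta\le1/16$. For all $T\ge T_0(W,j)$, we have $\mathcal R_T^*\ge c\,(r^*)^{1+2\eta}\,T$. This holds even for affine inputs.

The following corollaries concern the setting of (ii), with $d,K,\beta$ fixed. Since $j$ is arbitrary, $\mathcal R^*_T=T(r^*)^{1+o(1)}$ whenever $r^*\to0$. For polynomial classes we can take $\eta=0$.

**Corollary 4.2 (Polynomial trends).** For $W=W_k$, up to polylogarithmic factors,

$$\mathcal R_T^*\asymp\begin{cases}T^{3/4}+\sqrt{\delta T}+\kappa^{2/7}T^{5/7},&k=1,\\[2pt]\kappa^{\frac1{2k+1}}T^{\frac{2k}{2k+1}}+\delta^{\frac1{k+1}}T^{\frac k{k+1}},&k\ge2.\end{cases}$$

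**Corollary 4.3 (Analytic trends).** Let $W$ consist of the real functions that extend holomorphically, with modulus at most $1$, to the strip $|\operatorname{Im}z|<w$. For $\delta=0$ and $\kappa=1$,

$$\mathcal R_T^*=T\exp\big(-(1+o(1))\sqrt{\gamma\log T}\big),\qquad\gamma=\log\coth\frac{\pi}{4w}.$$

**Corollary 4.4 (Which trends are learnable).** Let $\delta=0$ and $\kappa=1$. If $\omega(a,\sigma)\to0$ as $\sigma\to0$ for every $a\in(0,1]$, then $\mathcal R_T^*=o(T)$. Otherwise $\mathcal R_T^*=\Theta(T)$.

In particular, let $(m_n)$ be positive and log-convex with $m_0=1$, and let $W=\{\phi\in C^\infty(\mathbb R):\|\phi^{(n)}\|_{\mathbb R}\le m_n\text{ for all }n\}$. Then

$$\mathcal R_T^*=o(T)\iff\sum_{n\ge1}m_{n-1}/m_n=\infty .$$

For example, $m_n=(n!)^{1.01}$ forces linear regret, although every curve in the class is infinitely differentiable.

The upper bound rests on the five lemmas below, and all proofs are in Appendix A. "With high probability" means with probability at least $1-p$, for any prescribed $p$ with $\log(1/p)=\tilde O(1)$.

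**Bounding forecast errors.**

**Lemma 4.5 (Sufficient rates).** If $r$ is sufficient, so is every $r'\in[r,1]$. There is $c_0>0$ such that every sufficient $r<c_0$ satisfies $r^{-4}=O(T)$, $\delta=O(r^2T)$ and $\kappa=O(r^{7/2}T)$.

**Lemma 4.6 (Batch accuracy).** Let $r$ be small and sufficient. Consider a batch with $b\ge R$ and $m=O(R)$ requests whose targets come after its window. There are weights for which, with high probability, each answer has the following error in sup norm.

- *Long range.* If $b\le\sqrt r\,T$, the error is $\tilde O\big((rT/b)^2\sqrt m\big)$.
- *Short range.* If the window and targets lie in an interval of length at most $\min\{32Nb,4hT\}$, the error is $\tilde O\big(\sqrt{m/R}+r\big)$.

**Bounding planning losses.**

**Lemma 4.7 (MAXIMIZE).** Let $Y\subset\mathbb R^p$ be compact and convex, let $\Psi:Y\to[-\rho,\rho]$ be continuous and concave, and let $\varepsilon>0$. There is a deterministic routine that makes at most $m=\mathrm{poly}(p,\log(2+\rho/\varepsilon))$ value queries. If all answers have error at most $\varepsilon$, it returns an $m\varepsilon$-optimal point and an estimate of $\max\Psi$ with error at most $m\varepsilon$.

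**Lemma 4.8 (SPLIT).** Let $r\le\varepsilon\le1$ and $\|c\|_\infty\le2T$. Suppose that batches answer any $m\le2\varepsilon^{-2}$ requests with error $\tilde O(\varepsilon\sqrt m)$. Then SPLIT$(I,J,c)$ uses $\tilde O(1)$ batches and, with high probability, returns $c'$ with

$$V_I(c')+V_J(c-c')\ge V_{I\cup J}(c)-\tilde O\big(\varepsilon\max\{|I\cup J|,R\}\big).$$

Valuing the whole future therefore costs about as much as forecasting one outcome.

**Lemma 4.9 (Hedging).** Let $I\subseteq H\subseteq U$ be nonempty intervals with the same first period, and let $\theta=|I|/|H|$. If $V_H(c')+V_{U\setminus H}(c-c')\ge V_U(c)-E$, then

$$V_I(\theta c')+V_{U\setminus I}(c-\theta c')\ge V_U(c)-\theta E-2(1+B)M_1|I||H|/T .$$

## 5. Additional discussions

**No algorithm is optimal in every world.** Algorithm 1 is told the trend class. Some such knowledge is necessary for optimal rates.

**Proposition 5.1.** In the setting of Theorem 4.1(ii), let $T$ be even and $R_0\ge1$. Suppose an algorithm is admissible for $(W_k,0,1)$ and has regret at most $R_0$ on all i.i.d. instances. Then its regret on some instance of $(W_k,0,1)$ is at least $c\,TR_0^{-1/(2k)}-R_0-1$.

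For $R_0=\sqrt T\,\mathrm{polylog}\,T$, the bound is $T^{1-1/(4k)}$ up to logarithms. This exceeds the minimax rate for every $k\ge2$. For quadratic trends it is $T^{7/8}$, against a minimax rate of $T^{4/5}$. We leave open whether $\sqrt T$ and $T^{3/4}$ can be achieved together when $k=1$.

**Full information.** Suppose $(f_t,g_t)$ is revealed after period $t$. Then (5) can be replaced by $\sum_tw_{i,t}(f_t,g_t)(x_i)$, which has no sampling error. Cases 2 and 3 of the lower bound do not use bandit feedback. Theorem 4.1 therefore holds with the first term of $\sigma_r$ deleted. With independent noise, the rate for linear trends improves to $T^{5/7}$, and the rates for $k\ge2$ are unchanged.

**Scope.** Constraints hold in expectation, as the problem statement of [14] requires; the algorithm there also meets them on every sample path. We do not treat rapid seasonality combined with a trend, optimize the polynomial dependence on $d$ and $K$, or claim computational efficiency.

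## Appendix A. Proofs for Sections 4 and 5

By (W1) and (W2), there is $\tau\in W$ with $\tau(0)=0$ and $0<c_0\le\tau'\le M_1$ on $[0,1]$. To obtain it, subtract the initial value from the increasing function in (W2) and halve. Scaling also gives $\omega(a,C\sigma)\le C\omega(a,\sigma)$ for $C\ge1$.

### A.1. Proof of Lemma 4.5

Suppose (1) fails for $r'$ at $a'$, and let $r<r'$. Put $a=\min\{a',\sqrt r\}\in[r,\sqrt r]$. Then

$$\omega(a,\sigma_r(a))\ge\omega(a',\sigma_{r'}(a'))>(r'/a')^2\ge\max\{(r/a')^2,r\}=(r/a)^2,$$

so $r$ is not sufficient.

Multiples of $\tau$ show that $\omega(a,\sigma)\ge c_0\min\{1,\sigma/(M_1a)\}$. For a sufficient $r<c_0$, condition (1) at $a=\sqrt r$ therefore gives $\sigma_r(\sqrt r)\le M_1r^{3/2}/c_0$. The three terms of $\sigma_r$ give the three bounds. ∎

### A.2. Proof of Lemma 4.6

Fix a request $(x,s)$ and a coordinate. Let $Y_t$ be that coordinate of $(f_t,g_t)(x)$, and let $\phi\in W$ be its curve.

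**Sampling error.** Condition on all inputs and on the history before the window. Then (5) is a sum of independent terms bounded by $mA/R$. Its mean is $\sum_tw_tY_t$ and its variance is at most $mA^2/R$. Since $m=O(R)$, Bernstein's inequality bounds the deviation by $\tilde O(A\sqrt{m/R})$.

**Input noise.** Now condition on the algorithm's random seed and the inputs through period $u$. This fixes $x$ and $w$. Consider $\sum_tw_t(Y_t-\phi(t/T))$.

Periods before $u+\kappa$ contribute at most $2A\min\{1,\kappa/b\}\le2A\sqrt{\kappa/b}$. For later periods, center $Y_t$ at its conditional mean given the inputs through $t-\kappa$. These means contribute at most $A\delta/b$.

Along each residue class modulo $\kappa$, the centered terms are martingale differences bounded by $2|w_t|$. Each class sum is thus sub-Gaussian with parameter $2(\sum_{t\in\text{class}}w_t^2)^{1/2}$. By Hölder's inequality these parameters add, and their sum is at most $2(\kappa\sum_tw_t^2)^{1/2}\le2A\sqrt{\kappa/b}$.

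With high probability, the total error is therefore at most

$$\tilde O\Big(A\Big(\sqrt{m/R}+\delta/b+\sqrt{\kappa/b}\Big)\Big)+\Big|\sum_tw_t\phi(t/T)-\phi(s/T)\Big|.\tag{7}$$

**Long-range weights.** Let $a=b/T\in[r,\sqrt r]$, $\sigma=\sigma_r(a)$ and $y=(s-u-\frac{b-1}2)/T\in[0,1]$. Consider maximizing $\psi(y)$ over $\psi\in W$ subject to $|\psi(i/T)|\le\sigma$ for all $i\in[b]$.

A feasible $\psi$ has $\|\psi\|_{[0,a]}\le\sigma+M_1/T\le(1+M_1)\sigma$. By (1), the optimal value is at most $\bar\omega:=(1+M_1)(r/a)^2$. Since $\psi=0$ is strictly feasible, Lagrange duality and symmetry give $\nu\in\mathbb R^b$ with

$$\sup_{\psi\in W}\Big|\psi(y)-\sum_i\nu_i\psi(i/T)\Big|+\sigma\|\nu\|_1\le\bar\omega .$$

Extend $\nu$ by zero and set $w_t=\frac1b\sum_{v=0}^{b-1}\nu_{t-u-v}$. Then (4) holds with $A=\bar\omega/\sigma$.

By (W3), $\sum_tw_t\phi(t/T)$ is within $C_W\bar\omega$ of $\frac1b\sum_v\phi(y+\frac{u+v}T)$. The arguments in this average are symmetric about $s/T$ and within $a$ of it. By (W3), $\phi''=O(1)$ on $[0,2]$, so the average is $\phi(s/T)+O(a^2)$. Since $a^2\le r\le(r/a)^2$, the bound (7) is $\tilde O((r/a)^2\sqrt m)$.

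**Short-range weights.** For $v=0,\dots,b-1$, take the Lagrange weights that extrapolate to $s$ from the nodes $u+v+1+i\lfloor(b-1)/j\rfloor$, $i=0,\dots,j$. Each weight is $O(N^j)$. Let $w$ be their average over $v$. Each period is a node for at most $j+1$ values of $v$, so (4) holds with $A=O(N^j)$.

These weights are exact on polynomials of degree $j$. By Taylor's theorem and (2), the last term of (7) is at most $(1+A)M_{j+1}(4h)^{j+1}=\tilde O(r)$. Finally, $b\ge R$ and Lemma 4.5 give $\delta/b+\sqrt{\kappa/b}=O(r)$. ∎

### A.3. Proof of Lemma 4.7

Work in the affine hull of $Y$. Rescale so that $\Psi$ takes values in $[0,1]$, and truncate the answers $\hat\Psi$ to $[0,1]$. We may assume $\varepsilon\le1/2$. Set

$$\ell=\log(2/\varepsilon),\qquad\mu=100p^2\ell,\qquad s=\frac1{8p^2\mu^2},\qquad\Delta=\varepsilon/s^2 .$$

If $\Delta>1$, any point suffices. Otherwise repeat the following step, starting from $Y'=Y$.

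**The step.** By Lemma B.1, choose coordinates in which $Y'$ has centroid $0$, contains the unit ball and lies in the ball of radius $p$. Record $\hat\Psi(0)$. Put $\Gamma=\hat\Psi(0)+\Delta-\Psi$, which is convex. Define $\hat\Gamma$ in the same way from the answers, querying each point at most once.

Starting at $0$, walk on the lattice $s\mathbb Z^p$. Move to a neighbor whenever this multiplies $\hat\Gamma(w)\exp(-\mu\|w\|^2)$ by at least $\exp(s^2)$. This quantity starts at $\Delta\ge\varepsilon$, and $\hat\Gamma\le2$. Hence there are at most $\ell/s^2$ moves, and visited points satisfy $\mu\|w\|^2\le\ell$, that is, $\|w\|\le1/(10p)$. In particular, all queries lie in $Y'$.

At the final point $w$, remove the set $\{y:w^\top(y-w)\ge0\}$ from $Y'$. If $w=0$, everything is removed and the routine stops.

**Removed points are not much better than the centroid.** Let $g=\hat\Gamma(w)\ge\Delta$ and $v=2\mu w$, and let $gz$ be a subgradient of $\Gamma$ at $w$. The stopping rule and $\varepsilon\le s^2g$ give, for each coordinate $i$,

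$$\pm sz_i\le\exp\big(\pm sv_i+(\mu+1)s^2\big)-1+2s^2 .$$

Since $|v_i|\le\mu/5$, the exponent has absolute value at most $\mu s\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we get $\|z-v\|_\infty\le2\mu^2s$. Every $y\in Y'$ has $\|y-w\|_1\le2p^2$. So every removed $y$ satisfies

$$\Gamma(y)\ge g\big(1-s^2+v^\top(y-w)-4p^2\mu^2s\big)>0,$$

which means $\Psi(y)<\hat\Psi(0)+\Delta$.

**Termination.** By Lemma B.1, each step removes at least a fraction $1/e-p\|w\|/2>1/4$ of the volume. After $\lceil4p\ell\rceil$ steps, less than a fraction $\varepsilon^p$ of $Y$ remains.

Let $y^*$ maximize $\Psi$. Some point of $(1-\varepsilon)y^*+\varepsilon Y$ has then been removed, and by concavity its value is at least $\Psi(y^*)-\varepsilon$. The largest recorded answer is therefore at least $\Psi(y^*)-\varepsilon-\Delta$, and it is at most $\Psi(y^*)+\varepsilon$. Return this answer and its centroid, which is $(2\varepsilon+\Delta)$-optimal. ∎

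### A.4. Proof of Lemma 4.8

Let $\xi_i^l=\hat D_i^l-D_{s_i}(\lambda)$. Lemma 4.7 gives $|\xi_i^l|=\tilde O(\varepsilon\sqrt{|P_l|})$. After rearranging, (6) equals

$$\operatorname*{avg}_{P_0}D_{s_i}(\lambda)+\sum_{l=1}^q\Big(\operatorname*{avg}_{P_{l-1}}\xi_i^{l-1}-\operatorname*{avg}_{P_l}\xi_i^{l-1}\Big)+\operatorname*{avg}_{P_q}\xi_i^q .$$

The first term is within $\tilde O(\varepsilon)$ of $D_I(\lambda)/|I|$ by Hoeffding's inequality. The last term is $\tilde O(\varepsilon)$ because $|P_q|=1$.

Each $P_l$ is drawn after the errors $\xi^{l-1}$ are determined. Hoeffding's inequality for sampling without replacement [9] bounds the $l$-th middle term by $\tilde O(\varepsilon\sqrt{|P_{l-1}|/|P_l|})=\tilde O(\varepsilon)$. This step needs neither independence nor unbiasedness of the errors. Since $q=O(\log(2/r))$, the estimate (6) has error $\tilde O(\varepsilon)$ and uses $\tilde O(1)$ batches.

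Now apply Lemma 4.7 first over $\lambda$ and then over $c'$, with tolerances $\tilde O(\varepsilon\max\{|I\cup J|,R\})$. The functions have range $O(BT)$ and the tolerances are at least $r^2T$. Each application therefore multiplies the error and the number of batches by $\tilde O(1)$. The claim follows from (3). ∎

### A.5. Proof of Lemma 4.9

On $\Lambda$ we have $|D_t-D_s|\le(1+B)M_1|t-s|/T$. Hence $|D_I-\theta D_H|\le\Delta:=(1+B)M_1|I||H|/T$, and

$$V_I(\theta c')\ge\theta V_H(c')-\Delta .$$

We also have $D_{U\setminus I}\ge(1-\theta)D_U+\theta D_{U\setminus H}-\Delta$ and $c-\theta c'=(1-\theta)c+\theta(c-c')$. Minimizing over $\lambda$ gives

$$V_{U\setminus I}(c-\theta c')\ge(1-\theta)V_U(c)+\theta V_{U\setminus H}(c-c')-\Delta .$$

Adding the two inequalities proves the lemma. ∎

### A.6. Proof of Theorem 4.1(i)

If step 1 of the algorithm applies, then $T=\tilde O(rT/h)$ and the safe action meets the claim. Assume that it does not apply.

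**The schedule is well defined.** All allowances have sup norm at most $2T$. Every call of MAXIMIZE has range-to-tolerance ratio $O(B/r^2)$. Pad all calls to the query bound for this ratio, so that parallel calls stay synchronized. This fixes an integer $N=\tilde O(1)$ that bounds the number of batches in (a), and also in (b) and (c) together.

Since $h\ge\sqrt r$, each of these two groups takes at most $L^\circ/4$ periods. The preceding epoch, or the initial segment, has length at least $L^\circ/2$. So planning windows do not overlap.

Smallness of $r$ gives $8NR\le\sqrt r\,T$. Hence every $b$ is at least $R$, and $L\le L'\le T-t$. There are $O(\log(2/r)+1/h)$ epochs.

The algorithm makes $\tilde O(r^{-4})$ requests in total. By a union bound, all the high-probability estimates below hold on an event $\mathcal E$ of probability at least $1-r$.

**Loss in step (a).** Here $(rT/b)^2=\tilde O(\varepsilon)$. By Lemmas 4.6 and 4.8, SPLIT loses $\tilde O(\varepsilon T)$.

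If $t\ge\sqrt r\,T$, then $L'=L$ and this loss is $\tilde O(R)$. If $t<\sqrt r\,T$, then $L=t$, $\varepsilon=(rT/t)^2$ and $\theta=L/L'\le t^2/(rT^2)$. Lemma 4.9 bounds the loss by $\tilde O(\theta\varepsilon T+LL'/T)=\tilde O(R)$.

**Loss in step (b).** At most $3/r$ calls share a batch. If each submits $m\le2r^{-2}$ requests, the total is $O(r^{-3})=O(R)$ by Lemma 4.5. The short-range error is

$$\tilde O\big(\sqrt{m/(rR)}+r\big)=\tilde O(r\sqrt m),$$

again by Lemma 4.5. By Lemma 4.8, splitting a piece $J$ loses $\tilde O(r|J|)$. Summing over all pieces at the $O(\log(2/r))$ depths gives $\tilde O(R)$.

**Loss in step (c).** The objective is concave, and by the minimax theorem its maximum is $\min_\lambda\{|J|D_s(\lambda)+\lambda^\top c_J\}$. Because $|J|\le R$, this maximum is within $O(BR^2/T)$ of $V_J(c_J)$. The objective at $x$ is within the same distance of the score of the constant plan $x$. Its values are estimated with error $\tilde O(rR)$. So each piece loses $\tilde O(rR)$, and the at most $3/r$ pieces lose $\tilde O(R)$ together.

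**Summing the losses.** The initial segment has nonnegative score with allowance $0$. Deleting it lowers $V$ by at most $8(1+B)NR$. Assign the allowance left at the end to the empty interval. By telescoping and (3), on $\mathcal E$ the planned actions $\bar x_t$ satisfy

$$S_{[T]}(\bar x;-Z\mathbf 1)\ge V-E,\qquad V:=V_{[T]}(-Z\mathbf 1),\tag{8}$$

where $E=\tilde O(rT/h)$ does not depend on $Z$.

**From score to feasibility.** Let $v=\max_i\big(Z-\sum_tG_{i,t}(\bar x_t)\big)_+$. The score in (8) equals $\sum_tF_t(\bar x_t)-Bv$.

Let $\lambda^*$ attain $V$. The safe action and $Z\le\beta T/2$ give $\|\lambda^*\|_1\beta T/2\le V\le D_{[T]}(0)\le T$. Thus $\|\lambda^*\|_1\le2/\beta$, and

$$\sum_tF_t(\bar x_t)-\frac2\beta v\le\sum_tF_t(\bar x_t)+\lambda^{*\top}\Big(\sum_tG_t(\bar x_t)-Z\mathbf 1\Big)\le V .$$

Comparing with (8) gives $v\le\beta E\le E$ and $\sum_tF_t(\bar x_t)\ge V-E$. By weak duality, $V\ge\mathrm{OPT}-(1+B)\delta-BZ$.

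**From the plan to actual play.** Batches override $\tilde O(R/h)$ periods in expectation. An epoch's plan is fixed before the epoch begins. Except in its first $\kappa$ periods, $\mathbb E(f_t,g_t)(\bar x_t)$ is therefore within $\delta_t$ of $\mathbb E(F_t,G_t)(\bar x_t)$. By Lemma 4.5, the expected actual and planned totals differ by at most some $E'=\tilde O(rT/h)$ in every coordinate.

The complement of $\mathcal E$ costs at most $2rT$ more. Choose $Z=E+E'+2rT$. Then $\mathbb E\sum_tg_t(x_t)\ge0$, and the regret is at most $(1+B)(\delta+Z)=\tilde O(r^{1-\eta}T)$. ∎

### A.7. Proof of Theorem 4.1(ii)

It suffices to treat $d=3$ and $K=1$, since extra levers can be ignored and the constraint can be repeated.

Let $r=\min\{r^*/2,r_0\}$ for a small constant $r_0$, and let $h=r^\eta$. By Lemma 4.5, $r\ge cT^{-1/4}$, so $hrT\ge cT^{2/3}$. Since $r$ is not sufficient, after scaling there are $a\in[r,\sqrt r]$ and $\phi\in W$ with

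$$\|\phi\|_{[0,a]}\le\sigma:=\sigma_r(a),\qquad\|\phi\|_{[0,1]}=\varepsilon:=(r/a)^2\ge r .$$

**Step 1: the hidden trend has a large tail integral.** Let $U\subseteq[0,1]$ be an interval of length $c_1h$ that contains a maximizer of $|\phi|$. By (2), on $U$ the function $\phi$ is within $M_{j+1}c_1^{j+1}\varepsilon$ of a polynomial of degree $j$.

On polynomials of degree at most $j$, the largest absolute integral over a subinterval of $[1/2,1]$ is a norm. It is therefore equivalent to $\|\cdot\|_{[0,1]}$. Rescale this fact to $U$ and take $c_1$ small. The right half of $U$ then contains an interval on which $|\int\phi|\ge ch\varepsilon$. One endpoint $s_0$ of that interval satisfies $|\int_{s_0}^1\phi|\ge ch\varepsilon/2$ and $s_0\ge c_1h/2$.

Replace $\phi$ by $\pm\phi/100$, choosing the sign that makes this integral positive. Write $\phi_t=\phi(t/T)$ and $\tau_t=\tau(t/T)$. For large $T$, we have $\sum_{t>s_0T}\phi_t\ge ch\varepsilon T$. For small $r_0$, (2) gives $a\le\sqrt r\le s_0/2$. Define

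$$\rho=\frac{c_0s_0}4\in[ch,\tfrac14],\qquad Q=\rho\sum_{t>s_0T}\phi_t,\qquad\alpha=\sqrt{c_0Q/T}\in[chr/a,\,1].$$

**Step 2: two instances.** For $x=(y,z,u)\in[0,1]^3$, set

$$8f_t(x)=3+z+(\alpha/2-\tau_t)y+(\tau_t-\tau(s_0))u,\qquad8g_t(x)=1-z-\alpha y+\rho(\zeta_t+u\xi_t).$$

The lever $y$ is a fading opportunity, and $z$ is ordinary spending. The lever $u$ is costly now and profitable later. The hidden trend determines whether $u$ also brings in resources.

The variables $\zeta_t,\xi_t\in[-1,1]$ are specified in Step 3, always with $\mathbb E\zeta_t=0$. For $t>aT$, instance $\mathsf A$ has $\xi_t=0$ and instance $\mathsf B$ has $\mathbb E\xi_t=\phi_t$.

The trend $G_t$ is obtained by setting $(\zeta_t,\xi_t)=(0,0)$ in $\mathsf A$ and $(0,\phi_t)$ in $\mathsf B$. Every curve is a combination of $1,\tau,\phi$ whose coefficients have absolute sum at most $1$, so it lies in $W$. The action $0$ is safe with margin $1/16$.

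In $\mathsf A$, the plan $y=0$, $z=1$, $u=\mathbb 1\{t>s_0T\}$ is feasible. Admissibility gives $\mathbb E\sum f_t(x_t)\le\mathbb E\sum(f_t+g_t)(x_t)$, where

$$8(f_t+g_t)=4-(\alpha/2+\tau_t)y+(\tau_t-\tau(s_0)+\rho\xi_t)u+\rho\zeta_t .$$

For $t\le aT$ we have $\tau(s_0)-\tau_t\ge2\rho$. Hence

$$8\,\mathrm{Reg}_{\mathsf A}\ge\mathbb E_{\mathsf A}\Big[\frac\alpha2\sum_ty_t+\rho\sum_{t\le aT}u_t\Big].\tag{9}$$

In $\mathsf B$, the plan that maximizes every $f_t$ is feasible. It takes $z=1$, $u=\mathbb 1\{t>s_0T\}$ and $y=\mathbb 1\{\tau_t<\alpha/2\}$. Measured in units of $8g_t$, it spends at most $\alpha^2T/(2c_0)\le Q$ on $y$ and earns $Q$ from $u$.

Let $n=\lfloor T\min\{a,\alpha/(4M_1)\}\rfloor$. Since $r/a\ge a$, we have $n\ge chaT$. For $t\le n$ we have $\tau_t\le\alpha/4$, so

$$8\,\mathrm{Reg}_{\mathsf B}\ge\frac\alpha4\,\mathbb E_{\mathsf B}\sum_{t\le n}(1-y_t).\tag{10}$$

Suppose the two laws of the history through period $\lfloor aT\rfloor$ are within total variation $1/2$. Then (9) and (10) give

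$$8(\mathrm{Reg}_{\mathsf A}+\mathrm{Reg}_{\mathsf B})\ge\alpha n/8\ge ch^2rT,$$

which is the claimed bound.

**Step 3: hiding the trend.** We choose the noise according to the largest term of $\sigma$. Recall that $|\phi_t|\le\min\{\sigma,1\}/100$ for $t\le aT$.

*Case 1: $\sigma\le3/\sqrt{rT}$.* Let the $\zeta_t$ be independent and uniform on $[-1,1]$. Put $\xi_t=0$ in $\mathsf A$ and $\xi_t=\frac32\phi_t(1-\zeta_t^2)$ in $\mathsf B$.

In $\mathsf B$, the observation is equivalent to $\zeta_t+\theta(1-\zeta_t^2)$ with $\theta=\frac32u_t\phi_t$. This is an increasing bijection of $[-1,1]$ applied to $\zeta_t$. The one-period divergence $\mathrm{KL}(\mathsf A\|\mathsf B)$ is thus

$$\frac12\int_{-1}^1(1-2\theta\zeta)\log(1-2\theta\zeta)\,d\zeta\le\frac43\theta^2\le3u_t\phi_t^2 .\tag{11}$$

If $\mathbb E_{\mathsf A}\sum_{t\le aT}u_t>rT$, then (9) already gives regret at least $chrT$. Otherwise the chain rule bounds the total divergence by $27\cdot10^{-4}$, and Pinsker's inequality applies.

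*Case 2: $\sigma\le3\delta/(aT)$.* Let $\zeta_t=0$. In $\mathsf A$, let $\xi_t=0$. In $\mathsf B$, let $\xi_t=0$ for $t\le aT$ and $\xi_t=\phi_t$ afterwards. The total corruption is at most $aT\sigma/100\le\delta$, and the early histories have the same law.

*Case 3: $\sigma\le3\sqrt{\kappa/(aT)}$.* Let $\zeta_t=0$, and for $t>aT$ use $\xi_t$ from Case 2. Cut the first $\lfloor aT\rfloor$ periods into blocks of length $\kappa$, the last possibly shorter. Draw an independent uniform $v\in[0,1]$ for each block. Put $\xi_t=1$ if $v\le(1+\mu_t)/2$ and $\xi_t=-1$ otherwise, where $\mu_t=0$ in $\mathsf A$ and $\mu_t=\phi_t$ in $\mathsf B$. Definition 2.2 holds with $\delta_t=0$.

Freeze $\mu_t$ at its first value in each block. This changes the inputs of $\mathsf B$ with probability at most $M_1a\le1/4$, for small $r_0$. The divergence of the frozen early inputs from those of $\mathsf A$ is at most the sum of the squared block means. That sum is at most $(aT\sigma^2/\kappa+1)10^{-4}\le10^{-3}$. Pinsker's inequality completes the proof. ∎

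### A.8. Proofs of the corollaries

**Corollary 4.2.** Take $j=\max\{k,2\}$, so that $\eta=0$. Multiples of $s^k$, together with equivalence of norms on polynomials, give

$$\min\{1,\sigma a^{-k}\}\le\omega(a,\sigma)\le C\sigma a^{-k}.$$

For $r<1/4$, condition (1) at $a=2r$ and at $a=\sqrt r$ requires $\sigma_r(r)=O(r^k)$ and $\sigma_r(\sqrt r)=O(r^{1+k/2})$. Conversely, these two bounds with small enough constants imply (1), because each term of $a^{2-k}\sigma_r(a)$ is monotone in $a$. Solving term by term gives

$$r^*\asymp T^{-1/\max\{2k+1,\,k+3\}}+(\delta/T)^{1/(k+1)}+(\kappa/T)^{1/\max\{2k+1,\,k+5/2\}} .$$

Theorem 4.1 now gives the claim. ∎

**Corollary 4.3.** The map $\psi(z)=\tanh(\pi z/(4w))$ sends the strip conformally onto the unit disc. The class contains $1$ and $\psi$ and is shift-invariant, so by Cauchy's estimates it is a trend class.

Put $\vartheta=\psi(1)=e^{-\gamma}$ and $m=\lfloor\log(1/\sigma)/\log(1/\psi(a))\rfloor$. Consider the regime $a\to0$ and $m\to\infty$. The function $\psi^{m+1}$ shows that $\omega(a,\sigma)\ge\vartheta^{m+1}$.

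For the converse, let $\phi\in W$ satisfy $\|\phi\|_{[0,a]}\le\sigma$. Write $\phi\circ\psi^{-1}(z)=\sum_ib_iz^i$, where $|b_i|\le1$. The part of degree below $m$ is bounded by $3\psi(a)^m$ on $[0,\psi(a)]$. Lagrange interpolation at equally spaced nodes then gives $|b_i|\le3C^m\psi(a)^{m-i}$ for $i<m$.

Fix $\epsilon>0$. Once $a$ is small, $|b_i|\le3\vartheta^m$ for all $i\le(1-\epsilon)m$. Hence $\|\phi\|_{[0,1]}\le4\vartheta^{(1-\epsilon)m}/(1-\vartheta)$. We conclude that

$$\log\frac1{\omega(a,\sigma)}=(1+o(1))\,\gamma\,\frac{\log(1/\sigma)}{\log(1/a)} .$$

Now let $r=e^{-x}$ with $x=\Theta(\sqrt{\log T})$, and $a=e^{-y}$ with $y\in[x/2,x]$. Then $\log(1/\sigma_r(a))=(\frac12+o(1))\log T$. Condition (1) becomes $(1+o(1))\gamma\log T\ge4y(x-y)$, uniformly in $y$. The right side has maximum $x^2$. By the monotonicity in Lemma 4.5, $\log(1/r^*)=(1+o(1))\sqrt{\gamma\log T}$. Apply Theorem 4.1 with $j$ arbitrarily large. ∎

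**Corollary 4.4.** Suppose $\omega(a,\sigma)\to0$ for every $a$. For fixed $r$, the left side of (1) is at most $\omega(r,2/\sqrt{rT})$, which tends to $0$. Thus $r^*\to0$, and part (i) gives regret $o(T)$.

Otherwise there are $a_0,\epsilon>0$ with $\omega(a_0,\sigma)\ge\epsilon$ for all $\sigma>0$. Every $r<\min\{\epsilon,a_0^2\}$ then violates (1) at $a=\sqrt r$, and part (ii) gives regret $\Theta(T)$.

The class defined by $(m_n)$ is shift-invariant. It contains $1$ and $\sin(\min\{m_1,1\}s)$, since log-convexity gives $m_n\ge m_1^n$. So it is a trend class.

If the series diverges and $\omega(a,\sigma)\not\to0$, the Arzelà–Ascoli theorem yields a nonzero member of $W$ that vanishes on $[0,a]$. This contradicts Lemma B.2. If the series converges, dilate, scale and translate the function from Lemma B.2. This gives a member of $W$ that vanishes on $[0,1/2]$ but not on $[0,1]$. ∎

### A.9. Proof of Proposition 5.1

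Let $D=5\cdot2^k$, $\mu_t=D(t/T)^k$ and $a=cR_0^{-1/(2k)}$ with $c$ small. Use two levers $z,u\in[0,1]$ and independent uniform $\zeta_t\in[-1,1]$, and set

$$(D+4)f_t=2+z-u+\zeta_t+u\xi_t,\qquad2g_t=1-z-2u .$$

Instance $\mathsf A$ has $\xi_t=0$ and is i.i.d. Instance $\mathsf B$ has $\xi_t=\frac32\mu_t(1-\zeta_t^2)$ for $t\le aT$ and $\xi_t=\mu_t$ afterwards. It belongs to $(W_k,0,1)$.

In $\mathsf A$, the action $z=1$, $u=0$ is optimal, so $(D+4)\mathrm{Reg}_{\mathsf A}=\mathbb E_{\mathsf A}\sum_t(1-z_t+u_t)$.

In $\mathsf B$, the mean of $(D+4)f_t+4g_t$ is $4-z+(\mu_t-5)u$. The plan $z=0$, $u=\mathbb 1\{t>T/2\}$ maximizes it in every period and meets the constraint with equality. Admissibility therefore gives $(D+4)\mathrm{Reg}_{\mathsf B}\ge\mathbb E_{\mathsf B}\sum_tz_t$.

By (11), the divergence through period $\lfloor aT\rfloor$ is at most $3D^2a^{2k}(D+4)R_0\le1/2$. By Pinsker's inequality the total variation is at most $1/2$. Hence

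$$(D+4)(\mathrm{Reg}_{\mathsf A}+\mathrm{Reg}_{\mathsf B})\ge\lfloor aT\rfloor/2,$$

and the claim follows from $\mathrm{Reg}_{\mathsf A}\le R_0$. ∎

## Appendix B. Supplementary lemmas

**Lemma B.1.** Let $Y\subset\mathbb R^p$ be a convex body with centroid $0$.

1. Every halfspace whose boundary passes through $0$ contains at least a fraction $1/e$ of the volume of $Y$ [8].
2. After a linear change of coordinates, $Y$ contains the unit ball and lies in the concentric ball of radius $p$ [12, Theorem 4.1].
3. In these coordinates, a slab of thickness $\theta$ contains at most a fraction $p\theta/2$ of the volume of $Y$.

For the third statement, note that $Y$ contains two cones over any hyperplane section, with heights summing to at least $2$. Every section therefore has area at most $p\operatorname{vol}(Y)/2$.

**Lemma B.2 (Denjoy–Carleman; [18, Theorems 19.10 and 19.11]).** Let $(m_n)$ be positive and log-convex with $m_0=1$. Consider the smooth functions on $\mathbb R$ that satisfy $\|\phi^{(n)}\|_{\mathbb R}\le A_\phi B_\phi^nm_n$ for all $n$, for some constants $A_\phi,B_\phi$. If $\sum_nm_{n-1}/m_n=\infty$, every such function that vanishes on an interval is identically zero. If the series converges, some nonzero such function has compact support.
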